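# Plant Order meets Feature Dimension: The Worst-Case Cost of Learning to Control in a Linear Markov Environment

Claude

*Autonomous unpublished manuscript*

**Abstract**—A controller for a known linear plant often has to anticipate a random signal whose law is unknown. Al Makdah, Kosut, Sankar and Zou model this signal as a time-varying linear Markov process with $d$ known features. They report regret $\widetilde{\mathcal O}(T\sqrt{dL})$ over $L$ episodes of length $T$, with constants that depend on the plant. We determine how much the plant can matter. Let the quadratic cost be nonnegative, strictly convex in the input, and normalized so that $c(0,s,0)\le1$. For $L\ge dT$, the minimax expected regret over all plants of order at most $n$ is, up to absolute constants,
$$dT\kappa\log\Big(1+\frac{L}{d\kappa}\Big),\qquad \kappa=k\min\Big\{k,\log\Big(1+\frac Tk\Big)\Big\},\qquad k=\min\{n,d\}.$$
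The upper bound holds for every $L$ and involves no stability margin, controllability condition or excitation constant. The lower bound holds for stable plants tracking a scalar signal. In particular, for plants of order $d$ and horizons exponential in $d$, the number of episodes needed to reach a small fixed suboptimality grows as $d^3T$. Both bounds rest on a finite-memory gain of the plant, which interpolates between its RMS gain and its peak gain.

## I. Introduction

A storage device that smooths net load, or a vehicle that follows traffic, has well-understood dynamics and poorly understood surroundings. Al Makdah, Kosut, Sankar and Zou [1] model such problems by coupling a known linear plant, through a quadratic cost, to an exogenous Markov process whose kernel is linear in $d$ known features. They derive the optimal policy in closed form and learn it by least-squares value iteration. They report regret $\widetilde{\mathcal O}(T\sqrt{dL})$ with high probability, and $\widetilde{\mathcal O}(dT^2/\varepsilon^2)$ episodes for an $\varepsilon$-optimal policy.

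These rates suppress the plant. The constants in [1] involve the order $n$, the feedback gains, the decay rate of the closed loop and the smallest eigenvalue of a regressor covariance. They are unbounded even for fixed $n$. This leaves open whether a slow or badly conditioned plant can make the environment arbitrarily expensive to learn.

We show that it cannot, and that the order of the plant nevertheless has a real cost. A plant of high order reacts strongly to particular future waveforms. An environment with enough memory can announce such a waveform from a rarely visited state, and the controller must then learn its sign. The effect needs both plant states and features, so it is governed by $\min\{n,d\}$.

### A. Related work

*Learning in linear quadratic control:* With an unknown plant, square-root regret is unavoidable in general [2], and regret can be exponential in the order [3]. With a known plant, Foster and Simchowitz [4] obtain logarithmic regret against linear controllers, with constants that depend on stability parameters. Lemma III.1 is a finite-horizon form of the standard comparison with the noncausal controller used in [4], [5].

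*Reinforcement learning with exogenous states:* The model of [1] adapts the linear MDPs of [6]. Square-root regret bounds for exogenous MDPs are given in [7]–[9]. Wang, Blanchet and Glynn [10] show that curvature in the action yields faster rates in the sample size. A fast rate in $L$ is therefore to be expected here. Our subject is its coefficient, which these works do not determine. Our estimator is the unregularized Vovk–Azoury–Warmuth forecaster [11], [12], analyzed by exchangeability as in [13], [14].

*Peak and RMS gains:* Boyd and Doyle [15] show that the peak gain of a stable time-invariant system of order $n$ is at most $2n+1$ times its RMS gain. We extend their Hankel argument, in a mean-square form, to time-varying operators. Our bound in terms of $d$ resembles Nikolski's functional calculus bounds for a single power-bounded matrix [16], but concerns products of different kernels. Its proof borrows barycentric spanners [17], coalescing random maps [18], shared rejection sampling [19] and the elder rule of persistent homology [20]. Our hard environment stores elapsed time in the manner of exponential histograms [21].

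### B. Contributions

- We define the gain $\Gamma(w)$ of a plant against signals generated with $w$ memory states. For every plant, it bounds the cost of learning from above and, when $d\ge6$, from below. On both sides $w$ is a constant multiple of $d$.
- We find the largest value of $\Gamma(w)$ over plants of order at most $n$, up to absolute constants, for all $n$, $w$ and $T$.
- We deduce the minimax expected regret for $L\ge dT$. We also show that $\Theta(dT\kappa/\varepsilon)$ episodes are necessary and sufficient for expected suboptimality $\varepsilon$, when $\varepsilon$ is below an absolute constant.

## II. Problem formulation

The state $x_t\in\mathbb R^n$ and the exogenous state $s_t\in\mathcal S\subset\mathbb R^p$ evolve as
$$x_{t+1}=Ax_t+Bu_t,\qquad s_{t+1}\sim\mathbb P_t(\cdot\mid s_t),\qquad 0\le t<T.$$
The initial state $x_0$ has finite second moment and is independent of the exogenous process. An episode costs $\sum_{t=0}^Tc(x_t,s_t,u_t)$, with $u_T=0$. By a *plant* we mean $(A,B)$ together with $c$, and its *order* is $n$. All sets and maps are Borel.

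**Assumption II.1 (Linear Markov process).** There are a known bounded map $\phi:\mathcal S\to\mathbb R^d$ and vectors $\mu_t$ of $d$ unknown finite signed measures such that $\mathbb P_t(\cdot\mid s)=\phi(s)^{\mathsf T}\mu_t(\cdot)$.

**Assumption II.2 (Normalized quadratic cost).** The known cost is $c(x,s,u)=\|\Pi_xx+\Pi_ss+\Pi_uu\|^2$, with $R=\Pi_u^{\mathsf T}\Pi_u\succ0$ and $\mathcal S\subset\mathcal B:=\{s:\|\Pi_ss\|\le1\}$.

The pairs $(x_0,s_{0:T})$ are independent and identically distributed across episodes. A learner knows the plant and $\phi$, and may use all past observations and private randomness. Let $\Delta_\ell$ be its expected cost in episode $\ell$ minus the optimal expected cost for known kernels. Its expected regret is $\mathcal R(L)=\sum_{\ell\le L}\Delta_\ell$.

We write $\bar s=\Pi_ss$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only. A *tracking plant* has scalar $u$ and $s$, cost $(Cx-s)^2+u^2$, and a minimal realization $(A,B,C)$ with $A$ Schur stable.

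**Remark 1 (Relation to the assumptions of [1]).** Every cost in [1] satisfies Assumption II.2 after rescaling. In their notation, our upper bounds are multiplied by $\|M\|\delta_s^2$. Our hard environments also satisfy their conditions $\|\phi\|\le1/\sqrt d$ and $\mathbb E[\phi(s_t)\phi(s_t)^{\mathsf T}]\succ0$. Tracking plants satisfy their controllability and observability conditions.

## III. Main results

We first reduce control to prediction and define the finite-memory gain. We then relate this gain to learning, find its extremal value, and derive the minimax regret.

### A. The finite-memory gain

Put $W=\Pi_x^{\mathsf T}\Pi_x$, $D=\Pi_x^{\mathsf T}\Pi_u$ and $G_T=W$, and define
$$\Sigma_t=R+B^{\mathsf T}G_{t+1}B,\qquad K_t=-\Sigma_t^{-1}(B^{\mathsf T}G_{t+1}A+D^{\mathsf T}),$$
$$G_t=W+A^{\mathsf T}G_{t+1}A-K_t^{\mathsf T}\Sigma_tK_t.$$
Let $v_t=\Sigma_t^{1/2}(u_t-K_tx_t)$ and $z_t=\Pi_xx_t+\Pi_uu_t$. Let $U$ be the linear map from $v_{0:T-1}$ to $z_{0:T}$ when $x_0=0$. Set $N=-U^{\mathsf T}$, with blocks $N_{tj}$, and
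$$y_t=\sum_{j>t}N_{tj}\bar s_j,\qquad \bar y_t(s)=\mathbb E[y_t\mid s_t=s].$$

**Lemma III.1 (Control as prediction).** *Under Assumptions II.1 and II.2, $N$ is block upper triangular, $\|N\|\le1$, and each corner $(N_{tj})_{t<a\le j}$ has rank at most $n$. The function $\bar y_t(s)$ is linear in $\phi(s)$, and every learner satisfies*
$$\Delta_\ell=\sum_{t<T}\mathbb E\big\|v_t^\ell-N_{tt}\bar s_t^\ell-\bar y_t(s_t^\ell)\big\|^2.\tag{1}$$

Appendix A contains the proof.

A *generator with memory $w$* consists of initial labels $\lambda^t_{t+1}\in\{0,\dots,w\}$ for $0\le t<T$, and maps
$$\varphi_j:\{0,\dots,w\}\to\{0,\dots,w\},\qquad \varsigma_j:\{0,\dots,w\}\to\mathcal B,$$
with $\varphi_j(0)=0$ and $\varsigma_j(0)=0$. Its *run* from time $t$ has labels $\lambda^t_{j+1}=\varphi_j(\lambda^t_j)$ and outputs $\sigma^t_j=\varsigma_j(\lambda_j^t)$ for $j>t$. The generator has *duration* $\tau\ge1$ if $\lambda^t_j=0$ whenever $j>t+\tau$. Its *gain* is
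$$\sum_{t<T}\|Y_t\|^2,\qquad Y_t=\sum_{j>t}N_{tj}\bar\sigma^t_j.$$
The *finite-memory gain* $\Gamma(w)$ is the largest gain of a generator with memory $w$. The maximum exists by compactness.

When $w=1$, all active runs emit the same signal, as in the definition of an RMS gain. When $w\ge T$, each row of $N$ receives its own worst signal, as in the definition of a peak gain.

### B. Learning with a fixed plant

**Algorithm 1 (Regression on the realized future).** At step $t$ of episode $\ell$:

1. Observe $(x_t^\ell,s_t^\ell)$ and form $\Lambda=\sum_{i\le\ell}\phi(s_t^i)\phi(s_t^i)^{\mathsf T}$.
2. Compute $\hat y=\sum_{i<\ell}\big(\phi(s_t^\ell)^{\mathsf T}\Lambda^\dagger\phi(s_t^i)\big)y_t^i$, where $y_t^i$ comes from the completed episode $i$.
3. Apply $u_t^\ell=K_tx_t^\ell+\Sigma_t^{-1/2}(N_{tt}\bar s_t^\ell+\hat y)$.

**Theorem III.2 (Bounds for each plant).** *Fix a plant as in Assumption II.2.*

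*(i) For every environment satisfying Assumptions II.1 and II.2, Algorithm 1 has*
$$\Delta_\ell\le\min\Big\{4T,\ \frac{2d\,\Gamma(10d)}{\ell}\Big\}.$$

*(ii) Suppose a generator has memory $w$, duration $\tau$ and gain $\mathcal G$, and let $d\ge4w+2$. There are a finite $\mathcal S\subset\mathcal B$, a feature map of dimension $d$, and a prior on linear Markov kernels such that every learner satisfies, on average over the prior and for all $\ell$,*
$$\Delta_\ell\ge\frac{d\,\mathcal G}{4(\ell+16d\tau)}.$$
*In particular, one may take $\mathcal G=\Gamma(w)$ and $\tau=T$.*

The two parts are proved in Appendices B and C. Part (i) covers continuous state spaces and signed measures. Its main step replaces such a process by a deterministic generator with memory $10d$.

### C. The largest finite-memory gain

Define
$$\kappa(k,T)=k\min\{k,\log(1+T/k)\},$$
which is nondecreasing in both arguments.

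**Theorem III.3 (Extremal gain).** *Let $n,w,T\ge1$.*

*(i) Every plant of order at most $n$ satisfying Assumption II.2 has $\Gamma(w)\lesssim T\kappa(\min\{n,w\},T)$.*

*(ii) Some tracking plant of order at most $n$ has $\Gamma(w)\gtrsim T\kappa(\min\{n,w\},T)$.*

The proofs are in Appendices D and E. The bound in $w$ uses only that $N$ is a triangular contraction. The bound in $n$ holds for generators of unlimited memory. These two separate arguments give the same function, and one construction attains it.

### D. Regret analysis

**Theorem III.4 (Minimax regret over all plants).** *Let $n,d,T\ge1$, $k=\min\{n,d\}$ and $\kappa=\kappa(k,T)$.*

*(i) Under Assumptions II.1 and II.2, for every plant of order at most $n$ and all $\ell,L$, Algorithm 1 satisfies*
$$\Delta_\ell\lesssim T\min\Big\{1,\frac{d\kappa}\ell\Big\},\qquad \mathcal R(L)\lesssim dT\kappa\log\Big(1+\frac L{d\kappa}\Big).$$

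*(ii) There are a tracking plant of order at most $n$, a feature map of dimension $d$, and a prior on linear Markov kernels such that every learner satisfies, on average over the prior,*
$$\Delta_\ell\gtrsim\frac{dT\kappa}{\ell+dT}\quad(\ell\ge1),\qquad \mathcal R(L)\gtrsim dT\kappa\log\Big(1+\frac L{d\kappa}\Big)\quad(L\ge dT).$$
*For $L<dT$, the regret lower bound holds with $\kappa(k,\lceil L/d\rceil)$ in place of $\kappa$, for an instance depending on $L$.*

Appendix F contains the proof. We draw three consequences.

First, the decay rate, feedback gains and excitation constant in [1] are not intrinsic to the problem. Neither are the dimensions of $u$ and $s$.

Second, for $\varepsilon$ below an absolute constant, the worst-case number of episodes needed for expected suboptimality $\varepsilon$ is $\Theta(dT\kappa/\varepsilon)$:

| Horizon | Episodes, up to absolute constants |
|---|---|
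| $T\le k$ | $dT^2/\varepsilon$ |
| $k\le T\le k2^k$ | $dkT\log(1+T/k)/\varepsilon$ |
| $T\ge k2^k$ | $dk^2T/\varepsilon$ |

Third, take $n=d$, $T=d^2$ and $L=d^3$. The minimax regret is then of order $d^2T\log^2(1+L)$. A bound linear in $d$ is therefore impossible uniformly over plants, even when all parameters are polynomially related.

**Remark 2 (Limits of the results).** All bounds are in expectation. For $L<dT$, the regret bounds can differ by a factor of order at most $\min\{k,\log(2+T/k)\}$. The two sides of Theorem III.2 use different multiples of $d$, and we do not prove $\Gamma(2w)\lesssim\Gamma(w)$ for an individual plant. The lower bounds use kernels that vary with $t$, as [1] permits.

## IV. Example

A construction with one time scale already shows the effect of the order. Let $n$ be a power of two. The Rudin–Shapiro signs $\epsilon_1,\dots,\epsilon_n$ satisfy $|\sum_i\epsilon_iz^i|\le\sqrt{2n}$ on the unit circle [22]. Put
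$$f(z)=\frac1{\sqrt{8n}}\sum_{i=1}^n\epsilon_iz^i.$$
Let $o$ be a real polynomial of degree at most $n$, with no zeros in the closed unit disk, such that $|f|^2+|o|^2=1$ on the circle. Consider the tracking plant with transfer function $f/o$, where $z$ is the unit delay. Its order is at most $n$ and its $H_\infty$ norm is at most $1/\sqrt3$.

A counter that emits $\epsilon_1,\dots,\epsilon_n$ and stops is a generator with memory and duration $n$. Apply (5) of Appendix E. For $t\le T-2n$ we have $b_0=\sqrt{n/8}$ and $V_2b=0$, so $Y_t^2\ge3n/32$.

If $T\ge4n$ and $d\ge4n+2$, Theorem III.2(ii) gives
$$\Delta_\ell\ge T/1500\qquad\text{for all }\ell\le nd.$$
The optimal policy has only $d$ unknown scalars per step, yet every learner has linear regret for $nd$ episodes.

## V. Conclusion

For normalized quadratic costs, the cost of learning a linear Markov environment is governed by a finite-memory gain of the plant. Its largest value depends on the plant only through the order. This determines the minimax sample complexity at small accuracy and the minimax expected regret for $L\ge dT$. The exact regret for fewer episodes, and the corresponding law for time-invariant kernels, remain open.

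## Appendix A. Proof of Lemma III.1

Completing the square gives
$$\|z_t\|^2+x_{t+1}^{\mathsf T}G_{t+1}x_{t+1}=x_t^{\mathsf T}G_tx_t+\|v_t\|^2.$$
By backward induction, $G_t\succeq0$ and $\Sigma_t\succeq R$. Summing over $t$ yields $\|z\|^2=x_0^{\mathsf T}G_0x_0+\|v\|^2$, so $U$ is an isometry. It is causal, and $v_0,\dots,v_{a-1}$ affect $z_a,\dots,z_T$ only through $x_a\in\mathbb R^n$. This proves the claims about $N$.

Since $z-Uv$ depends only on $x_0$, the episode cost $\|z+\bar s\|^2$ equals $\|v-N\bar s\|^2$ plus a function of $(x_0,s_{0:T})$. Given the learner's information at step $t$, the conditional mean of $(N\bar s)_t$ is $N_{tt}\bar s_t+\bar y_t(s_t)$. Orthogonality gives (1). Finally,
$$\bar y_t(s)=\sum_{i=1}^d\phi_i(s)\int\mathbb E[y_t\mid s_{t+1}=s']\,\mu_{t,i}(\mathrm ds'),$$
which is linear in $\phi(s)$. ∎

Below, $N^+$ denotes $N$ with its diagonal blocks set to zero. Thus $\|N^+\|\le2$, and $\sum_t\|y_t\|^2\le4T$ on every path.

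## Appendix B. Proof of Theorem III.2(i)

Let $q_t(s)=\mathbb E[\|y_t\|^2\mid s_t=s]$.

### B.1. The regression error

Fix $t$ and $\ell$. The matrix $h_{ij}=\phi(s_t^i)^{\mathsf T}\Lambda^\dagger\phi(s_t^j)$, $i,j\le\ell$, is an orthogonal projection of rank at most $d$. Linearity of $\bar y_t$ gives $\sum_{i\le\ell}h_{\ell i}\bar y_t(s_t^i)=\bar y_t(s_t^\ell)$. Hence
$$\hat y-\bar y_t(s_t^\ell)=\sum_{i<\ell}h_{\ell i}\big(y_t^i-\bar y_t(s_t^i)\big)-h_{\ell\ell}\bar y_t(s_t^\ell).$$
Given $s_t^1,\dots,s_t^\ell$, the terms of the sum are independent and centered. Therefore
$$\mathbb E\|\hat y-\bar y_t(s_t^\ell)\|^2\le\sum_{i\le\ell}\mathbb E[h_{\ell i}^2q_t(s_t^i)]=\sum_{i\le\ell}\mathbb E[h_{\ell i}^2q_t(s_t^\ell)]=\mathbb E[h_{\ell\ell}q_t(s_t^\ell)],$$
where the first equality exchanges episodes $i$ and $\ell$. We have $h_{\ell\ell}\le1$, and exchangeability gives $\mathbb Eh_{\ell\ell}\le d/\ell$. By (1),
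$$\Delta_\ell\le\min\Big\{4T,\ \frac d\ell\sum_t\sup_sq_t(s)\Big\}.$$
It remains to show that $\sum_tq_t(a_t)\le2\Gamma(10d)$ for all $a_0,\dots,a_{T-1}\in\mathcal S$.

### B.2. A coupling that occupies few states

Let $d'\le d$ be the dimension of the span of $\phi(\mathcal S)$. Choose $b_1,\dots,b_{d'}\in\mathcal S$ whose features have absolute determinant, in this span, at least half the supremum. By Cramer's rule, $\phi(s)=\sum_i\gamma_i(s)\phi(b_i)$ with $|\gamma_i(s)|\le2$. So $\mathbb P_j(\cdot\mid s)$ has a jointly measurable density $\rho_j(\cdot\mid s)\le2d$ with respect to $\nu_j=\frac1{d'}\sum_i\mathbb P_j(\cdot\mid b_i)$.

Independently for each $j$, draw i.i.d. pairs $(\xi_i,\upsilon_i)_{i\ge1}$ from $\nu_j\otimes\mathrm{Unif}[0,1]$. Let $F_j(s)$ be the first $\xi_i$ with $2d\,\upsilon_i\le\rho_j(\xi_i\mid s)$. For each $s$, the point $F_j(s)$ has law $\mathbb P_j(\cdot\mid s)$. The probability that the first $2d$ proposals are all rejected is $(1-\frac1{2d})^{2d}\le\frac12$.

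Start one particle at each time, by setting $X^t_t=a_t$ and $X^t_{j+1}=F_j(X_j^t)$. Let $Z_j$ be the number of distinct points among $X_j^t$, $t<j$, so that $Z_0=0$. At most $Z_j+1$ distinct points are passed to $F_j$. Those that accept one of the first $2d$ proposals have at most $2d$ images. Thus
$$\mathbb EZ_{j+1}\le2d+\tfrac12(\mathbb EZ_j+1),$$
and by induction $\mathbb EZ_j\le4d+1\le5d$.

### B.3. Extracting a generator

Keep particle $t$ if $Z_t<10d$. By Markov's inequality, this has probability at least $1/2$. The event depends only on $F_0,\dots,F_{t-1}$, so it is independent of the particle's path. Consequently
$$\mathbb E\sum_{t\text{ kept}}\Big\|\sum_{j>t}N_{tj}\Pi_sX^t_j\Big\|^2\ge\frac12\sum_tq_t(a_t).\tag{2}$$

Fix $j$, and let $t$ be the last kept particle with $t<j$, if there is one. At time $t$, the kept particles started so far occupy at most $Z_t+1\le10d$ points. They therefore occupy at most $10d$ points at time $j$.

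Number these points, let $\varsigma_j$ return the point with a given number, and let $\varphi_j$ be induced by $F_j$. Give discarded particles the label $0$. For almost every outcome this is a generator with memory $10d$, whose gain is the sum inside the expectation in (2). That sum is at most $\Gamma(10d)$. ∎

## Appendix C. Proof of Theorem III.2(ii)

**Lemma C.1 (Learning rarely tossed coins).** *Let $\theta_{t,a}$, for $t<T$ and $a\le d_0$, be independent and uniform on $[0,1]$. Suppose each episode's exogenous path is a known function of a random schedule, independent of $\theta$, and of independent coins with biases $\theta_{t,a}$. For each $t$, let $E_{t,1},\dots,E_{t,d_0}$ be disjoint events determined by the schedule, each of probability at least $p_0$. Assume that:*

- *coin $(t,a)$ matters only on $E_{t,a}$, and only for the states after time $t$;*
- *on $E_{t,a}$, the vector $\bar y_t(s_t)-2\theta_{t,a}\widetilde Y_t$ does not depend on $\theta_{t,a}$, for a fixed vector $\widetilde Y_t$.*

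*Then, on average over $\theta$,*
$$\Delta_\ell\ge\frac{2d_0\sum_t\|\widetilde Y_t\|^2}{3(\ell+2/p_0)}.$$

*Proof.* Consider the term of (1) at time $t$ on the event $E_{t,a}$, whose probability we call $p_1$. Reveal to the learner all schedules, all other parameters and coins, and the outcomes of coin $(t,a)$ in the $m$ earlier episodes where $E_{t,a}$ occurred. Together with the initial states, this determines all its observations so far.

Under the uniform prior, the expected posterior variance after $m$ tosses is $1/(6(m+2))$. The count $m$ is independent of the current schedule and has mean at most $\ell p_1$. By Jensen's inequality, the term is at least
$$\frac{4\|\widetilde Y_t\|^2p_1}{6(\ell p_1+2)}\ge\frac{2\|\widetilde Y_t\|^2}{3(\ell+2/p_0)}.$$
Sum over $t$ and $a$. ∎

Now take the given generator. Redefine $\varphi_j$ to be $0$ on labels that no run carries at time $j$. This leaves the runs unchanged, and no label can then stay nonzero for $\tau$ further steps.

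*Modes.* The environment has one idle mode, $2w$ running modes $(\lambda,\pm)$ with $1\le\lambda\le w$, and $d_0=d-2w-1\ge d/2$ launch modes. We identify $(0,\pm)$ with the idle mode. The transitions at time $t$ are as follows.

- The idle mode moves to each other mode with probability $1/(4\tau d)$, and otherwise stays idle. The initial mode has this same law.
- The running mode $(\lambda,\pm)$ moves to $(\varphi_t(\lambda),\pm)$.
- Launch mode $a$ moves to $(\lambda^t_{t+1},+)$ with probability $\theta_{t,a}$, and otherwise to $(\lambda^t_{t+1},-)$.

The schedule is the mode path with signs erased, and its law does not depend on $\theta$. If the mode at time $t$ is not idle, an excursion began in $[t-\tau,t]$. This has probability at most $(\tau+1)/(4\tau)\le1/2$. So every mode has probability at least $p_0=1/(8\tau d)$ at every time.

*States.* Represent the pairs (time $j$, mode) by distinct points of $\mathcal B$. Choose them close to $\pm\varsigma_j(\lambda)$ for running modes, and close to $0$ otherwise. Let $\phi$ be the indicator vector of the mode, divided by $\sqrt d$. Each $\mathbb P_t(\cdot\mid s)$ depends only on the mode of $s$, so Assumption II.1 holds. Also, $\mathbb E[\phi(s_t)\phi(s_t)^{\mathsf T}]\succ0$.

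Let $E_{t,a}$ be the event of being in launch mode $a$ at time $t$. The two outcomes of the coin produce approximately $\sigma^t$ and $-\sigma^t$ during the excursion, and have the same continuation after it. So the conditional means of $y_t$ differ by a fixed vector $2\widetilde Y_t$, and $\widetilde Y_t$ tends to $Y_t$ as the points approach their targets. Choose the points so that $\sum_t\|\widetilde Y_t\|^2\ge\frac34\mathcal G$. Lemma C.1 gives the claim. ∎

## Appendix D. Proof of Theorem III.3(i)

### D.1. The bound in terms of memory

Fix a generator with memory $w$. Runs that share a label at some time agree from then on. Let $I_t$ be the set of times $j>t$ at which run $t$ shares its label with no earlier run. Then $I_t=\{t+1,\dots,e_t\}$ for some $e_t\ge t$. Each time lies in at most $w+1\le2w$ of these intervals, so
$$\sum_t|I_t|\le2wT.$$

If $e_t<T$, let the parent $\pi(t)$ be the earliest run with the same label as run $t$ at time $e_t+1$. Then $\pi(t)<t$ and $e_{\pi(t)}>e_t$, so $I_t\subset I_{\pi(t)}$. If $e_t=T$, let $\pi(t)$ be a root whose signal is zero.

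*First bound.* Put $g^t_j=\bar\sigma^t_j-\bar\sigma_j^{\pi(t)}$ for $j>t$, and $g_j^t=0$ for $j\le t$. Then $g^t$ is supported in $I_t$, and $\|g^t\|^2\le4|I_t|$. Telescoping gives
$$Y_t=\sum_{a\in\{t,\pi(t),\pi^2(t),\dots\}}(N^+g^a)_t,\tag{3}$$
with the root omitted. Every nonempty $I_a$ in this sum contains $t+1$, so at most $2w$ terms are nonzero. By the Cauchy–Schwarz inequality,
$$\sum_t\|Y_t\|^2\le2w\sum_a\|N^+g^a\|^2\le64w^2T.$$

*Second bound.* Give run $t$ the level $\lfloor\log_2(1+|I_t|/w)\rfloor$. Levels do not decrease from child to parent. Replace $\pi(t)$ by the first ancestor of strictly higher level, or by the root if there is none. Redefine $g^t$ accordingly.

Now (3) has at most $1+\log_2(1+T/w)$ terms. Let $a$ be the last run of the same level as $t$ in its original ancestral chain. Then $g^t$ is supported in $I_a$, and $|I_a|\le w+2|I_t|$. Hence $\sum_t\|g^t\|^2\le20wT$, and
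$$\sum_t\|Y_t\|^2\le80wT\big(1+\log_2(1+T/w)\big).$$

For $w\le T$, the right side is $\lesssim wT\log(1+T/w)$. For $w>T$, use instead $\|Y_t\|^2\le T\le w\log_2(1+T/w)$. Together with the first bound, this proves $\Gamma(w)\lesssim T\kappa(w,T)$.

### D.2. The bound in terms of order

For $t<T$, choose a unit vector $\eta_t$ maximizing $\beta_t=\sum_{j>t}a_{tj}$, where $a_{tj}=\|\eta_t^{\mathsf T}N_{tj}\|$. Every generator has $\|Y_t\|\le\beta_t$. The matrix with blocks $\eta_t^{\mathsf T}N_{tj}$ is a contraction whose corners have rank at most $n$.

*First bound.* Each row has norm at most $1$, and each corner has squared Frobenius norm at most $n$. The entry $(t,j)$ lies in $j-t$ of the $T$ corners. Hence
$$\sum_{t<j}(n+j-t)a_{tj}^2\le2nT.$$
Since $\sum_{i=1}^T(n+i)^{-1}\le\log(1+T/n)$, the Cauchy–Schwarz inequality gives
$$\sum_t\beta_t^2\le2nT\log(1+T/n).$$

*Second bound.* Put $\beta_T=0$ and $b^2=\sum_t\beta_t^2/(T+1)$. We may assume $b>0$. Let $\omega_t=\beta_t^2+b^2$ and $\Omega=\sum_{t=0}^T\omega_t=2\sum_t\beta_t^2$. Divide $[0,\Omega]$ into consecutive intervals $J_0,\dots,J_T$ of lengths $\omega_t$, and define
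$$\mathcal K(x,y)=\frac{\eta_t^{\mathsf T}N_{tj}}{\sqrt{\omega_t\omega_j}}\qquad(x\in J_t,\ y\in J_j,\ t<T),$$
with $\mathcal K=0$ elsewhere. This step kernel defines a contraction between $L^2$ spaces.

For $\xi$ in the interior of $J_a$, its restriction to $x<\xi<y$ has rank at most $n+1$, since row $a$ adds at most one to the rank of a corner. The singular value decomposition writes $\mathcal K(\xi-x,\xi+y)$, for $x,y>0$, as a sum of at most $n+1$ products $f_i(x)g_i(y)^{\mathsf T}$. The factors are step functions of $L^2$ norm at most $1$. Setting $y=x$ gives
$$\int_0^\infty\|\mathcal K(\xi-x,\xi+x)\|\,\mathrm dx\le n+1.$$
Integrate over $\xi\in[0,\Omega]$. The change of variables has Jacobian $2$, so
$$b\sum_t\beta_t^2\le\sum_{t<j}\sqrt{\omega_t\omega_j}\,a_{tj}\le\iint_{x<y}\|\mathcal K\|\le2(n+1)\Omega.$$
Thus $b\le4(n+1)$ and $\sum_t\beta_t^2\lesssim n^2T$.

The two bounds give $\Gamma(w)\lesssim T\kappa(n,T)$. Combining this with Appendix D.1 proves the claim. ∎

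## Appendix E. Proof of Theorem III.3(ii)

**Lemma E.1 (A plant with many time scales).** *There is an absolute constant $\alpha\ge10^4$ with the following property. For integers $r,J\ge1$ and $T\ge\alpha r4^J$, some tracking plant of order at most $4rJ$ has a generator with memory at most $200rJ$, duration $100r2^J$ and gain $\gtrsim TrJ^2$.*

*Proof.* Put $Q=100r$, $\tau=Q2^J$ and $\delta_j=2^{-j}/Q$ for $0\le j<J$. Note that $\delta_j\ge2/\tau$.

**Step 1: a bounded filter.** For $r\le a<2r$, let $\Psi_a(x)=xe^{(\mathrm ia-1)x}$. Let $\xi_{ja}$ be independent and uniform on the unit circle. Define
$$\Phi_j(x)=\frac1r\operatorname{Re}\sum_a\xi_{ja}\Psi_a'(x),\qquad \tilde f_i=\sum_j\int_{(i-1)\delta_j}^{i\delta_j}\Phi_j(x)\,\mathrm dx,$$
and $\tilde f(z)=\sum_{i\ge1}\tilde f_iz^i$. With $\zeta_{ja}=e^{(\mathrm ia-1)\delta_j}$, summing the series gives
$$\tilde f(z)=\frac12\sum_{j,a}\Big(\xi_{ja}\psi_{ja}(z)+\overline{\xi_{ja}\psi_{ja}(\bar z)}\Big),\qquad \psi_{ja}(z)=\frac{\delta_j}r\,\frac{(1-z)\zeta_{ja}z}{(1-\zeta_{ja}z)^2}.$$
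Thus $\tilde f$ is a ratio of real polynomials of degree at most $4rJ$, and its denominator has no zero in $|z|\le e^{1/\tau}$.

Let $z=e^{1/\tau-\mathrm i\omega}$ with $|\omega|\le\pi$, and put $\varpi=|\omega|+1/\tau$. Then $|1-z|\lesssim\varpi$ and $|1-\zeta_{ja}z|^2\gtrsim\delta_j^2+(\omega-a\delta_j)^2$. Hence
$$\sum_a|\psi_{ja}(z)|\lesssim\frac{\delta_j\varpi}r\sum_a\frac1{\delta_j^2+(\omega-a\delta_j)^2}\lesssim\min\Big\{\frac\varpi{r\delta_j},\frac{r\delta_j}\varpi\Big\}.$$
For the last step, the sum over $a$ is always $\lesssim\delta_j^{-2}$. When $\varpi\ge8r\delta_j$ it is at most $4r/\varpi^2$, because then $|\omega-a\delta_j|\ge\varpi/2$.

The numbers $r\delta_j$ form a geometric sequence, so the sum over $j$ is bounded. By the maximum principle, $|\tilde f|\le\alpha_0$ on $|z|\le e^{1/\tau}$, for an absolute constant $\alpha_0$ and every choice of phases. Set $f=\tilde f/(2\alpha_0)$.

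**Step 2: the generator.** For a run started at $t$, put $t_j=2^j\lfloor t/2^j\rfloor$.

- At times $t<i\le t+Q$, the run remembers $t$ and emits $0$.
- For $0\le j<J$, stage $j$ consists of the times $t_j+Q2^j<i\le t_{j+1}+Q2^{j+1}$. There the run remembers $(j,t_j)$ and emits $\sigma_i^t=\operatorname{sgn}\Phi_j(\delta_j(i-t_j))$.
- After stage $J-1$, its label is $0$.

Since $t_j$ determines $t_{j+1}$, the current label and the time determine the next label. At any time, the waiting period and each stage use at most $Q$ labels. So the memory is at most $(J+1)Q\le200rJ$, and the duration is $\tau$.

Consider a time $i$ in stage $j$, and put $x=\delta_j(i-t_j)\in(1,2]$. We have $|\Psi_a'(x)|\ge axe^{-x}\ge2re^{-2}$. Also $\mathbb E\Phi_j^4\le3(\mathbb E\Phi_j^2)^2$, so Hölder's inequality gives
$$\mathbb E|\Phi_j(x)|\ge\sqrt{\mathbb E\Phi_j(x)^2/3}\ge2e^{-2}\sqrt{r/6}\ge\sqrt r/10.$$

The scale-$j$ part of $\tilde f_{i-t}$ integrates $\Phi_j$ over points $x'$ with $|x'-x|\le1/Q$. Since $|\Psi_a''|\le6r^2$ on $[0,\infty)$,
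$$\mathbb E|\Phi_j(x')-\Phi_j(x)|\le\frac1r\sqrt{\frac r2}\,\frac{6r^2}Q\le\frac{\sqrt r}{20}.$$
The other scales are centered and independent of $\sigma_i^t$. Therefore $\mathbb E[\tilde f_{i-t}\sigma^t_i]\ge\delta_j\sqrt r/20$.

Stage $j$ has at least $(Q-1)2^j$ times, so it contributes at least $\sqrt r/21$ in expectation. For $t\le T/2$, all stages end by time $T$. We may therefore fix the phases so that
$$\operatorname*{avg}_{0\le t\le T/2}\ \sum_{i>t}f_{i-t}\sigma_i^t\ge\frac{J\sqrt r}{42\alpha_0}.\tag{4}$$

**Step 3: the plant.** Write $f=\mathsf a/\mathsf b$ as in Step 1. By the Fejér–Riesz theorem, there is a real polynomial $\chi$ of degree at most $4rJ$, with no zeros in the closed unit disk, such that $|\chi|^2=|\mathsf b|^2-|\mathsf a|^2$ on the circle. Then $o=\chi/\mathsf b$ satisfies
$$o(z)o(1/z)+f(z)f(1/z)=1.$$
The maximum principle gives $|1/o|\le2/\sqrt3$ on the unit disk. The identity then gives $|o|\le3/2$ on $|z|=e^{1/\tau}$.

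Let $(A,B,C)$ be a minimal realization of $f/o=\mathsf a/\chi$, so that $f/o=\sum_{i\ge1}CA^{i-1}Bz^i$. It is Schur stable and has order at most $4rJ$. Give it the cost $(Cx-s)^2+u^2$.

**Step 4: the finite horizon.** Fix $t\le T/2$. Consider the deterministic problem on $[t,T]$ with $x_t=0$, $s_t=0$ and later reference $\sigma^t$. By the cost identity in Appendix A, its optimal first input is $\Sigma_t^{-1/2}Y_t$. Here $\Sigma_t\ge1$.

Shift $t$ to $0$, put $T'=T-t$, and call the shifted reference $\sigma$. Allow an input at time $T'$, which is optimally zero. Parametrize the inputs as the coefficients $0,\dots,T'$ of $o(z)\eta(z)$, where $\eta\in\mathbb R^{T'+1}$ is identified with a polynomial. The outputs are then the corresponding coefficients of $f\eta$.

The map $\eta\mapsto(f\eta,o\eta)$ is an isometry. Split it into $V_1$, the coefficients up to $T'$, and $V_2$, the rest. The cost is $\|V_1\eta-(\sigma,0)\|^2$. The bound on $1/o$ gives
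$$V_1^{\mathsf T}V_1=I-V_2^{\mathsf T}V_2\succeq\tfrac34I.$$
With $b=V_1^{\mathsf T}(\sigma,0)$, the minimizer satisfies $\eta-b=(V_1^{\mathsf T}V_1)^{-1}V_2^{\mathsf T}V_2b$. The first input is $o(0)\eta_0$, so
$$|Y_t|\ge\frac{\sqrt3}2\Big(b_0-\frac23\|V_2b\|\Big),\qquad b_0=\sum_{i>t}f_{i-t}\sigma_i^t.\tag{5}$$

The vector $b$ is supported in $[0,\tau]$ and has norm at most $\sqrt\tau/2$. Parseval's identity on $|z|=e^{1/\tau}$ gives
$$\|V_2b\|\le e^{1-T'/\tau}\sqrt{\tfrac14+\tfrac94}\,\|b\|\le30\sqrt r\,2^{J/2}e^{-\alpha2^J/200}.$$
Choose $\alpha$ so large that this is at most $\sqrt r/(84\alpha_0)$ for all $J\ge1$. By (4) and (5), the average of $|Y_t|$ over $t\le T/2$ is $\gtrsim J\sqrt r$. Hence $\sum_tY_t^2\gtrsim TrJ^2$. ∎

**Lemma E.2 (Choice of parameters).** *Let $k\ge1$, $1\le T_0\le T$ and $k'=\min\{k,T_0\}$. Then*
$$k'\log2\le\kappa(k,T_0)\le k'\min\{k',1+\log(T_0/k')\}.\tag{6}$$
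*If $k'\ge4\alpha$, some tracking plant of order at most $k$ has a generator with memory $w\le(k-2)/4$, duration $\tau\le\sqrt{k'T_0}$ and gain $\gtrsim T\kappa(k,T_0)$.*

*Proof.* For $T_0\ge k$, (6) is immediate. For $T_0<k$, it follows from $x\log2\le\log(1+x)\le x$ on $[0,1]$.

Put
$$k_0=\lfloor k'/(4\alpha)\rfloor,\qquad J=\min\{k_0,1+\lfloor\log_4(T_0/k')\rfloor\},\qquad r=\lfloor k_0/J\rfloor.$$
Then $k_0/2\le rJ\le k_0$ and $\alpha r4^J\le T_0$. By (6), $rJ^2\gtrsim\kappa(k,T_0)$.

Apply Lemma E.1. The bounds on order and memory hold because $\alpha\ge10^4$. The duration is $100\sqrt{r\cdot r4^J}\le\sqrt{k'T_0}$. ∎

To prove Theorem III.3(ii), take $k=\min\{n,w\}$ and $T_0=T$. If $k'\ge4\alpha$, apply Lemma E.2.

Otherwise $\kappa(k,T)\lesssim1$ by (6). Use the tracking plant $x_{t+1}=u_t$ with $C=1$, for which $y_t=s_{t+1}/\sqrt2$. The generator that emits $1$ once and stops has memory $1$ and gain $T/2$. ∎

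## Appendix F. Proof of Theorem III.4

(i) Since $\kappa(10k,T)\le100\kappa(k,T)$, Theorems III.2(i) and III.3(i) give the bound on $\Delta_\ell$. The regret bound follows from
$$\sum_{\ell\le L}\min\{1,a/\ell\}\le\sum_{\ell\le L}\frac{2a}{a+\ell}\le2a\log(1+L/a).$$

(ii) Take $T_0=T$ for the two displayed claims, and $T_0=\lceil L/d\rceil$ for the claim about $L<dT$. Put $k'=\min\{k,T_0\}$ and $\kappa_0=\kappa(k,T_0)$. We use that $\sum_{\ell\le L}(\ell+a)^{-1}\ge\frac12\log(1+L/a)$ for $a\ge1$.

*Case $k'\ge4\alpha$.* Lemma E.2 and Theorem III.2(ii) give
$$\Delta_\ell\gtrsim\frac{dT\kappa_0}{\ell+d\sqrt{k'T_0}}.$$
Since $\sqrt{k'T_0}\le T$, this proves the bound on $\Delta_\ell$. In both regret claims $T_0\le2L/d$, so summation gives
$$\mathcal R(L)\gtrsim dT\kappa_0\log\Big(1+\sqrt{\frac L{2dk'}}\Big)\gtrsim dT\kappa_0\log\Big(1+\frac L{d\kappa_0}\Big).$$
The last step uses $\log(1+\sqrt x)\ge\frac12\log(1+x)$ and (6).

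*Case $k'<4\alpha$.* By (6), $\kappa_0$ lies between two positive absolute constants. Use the plant $x_{t+1}=u_t$ with $C=1$. Take the states $\pm(d+a)/(2d)$ for $a=1,\dots,d$, and let $\phi$ be the indicator vector of $a$ divided by $\sqrt d$.

The indices $a$ are independent and uniform over time, and the initial sign is positive. From index $a$ at time $t$, the next sign is positive with probability $\theta_{t,a}$. Then $\bar y_t(s_t)=(2\theta_{t,a}-1)\widetilde Y$ with $\widetilde Y^2\ge1/8$. Lemma C.1, with $d_0=d$ and $p_0=1/d$, gives
$$\Delta_\ell\ge\frac{dT}{12(\ell+2d)}.$$
This proves the bound on $\Delta_\ell$, and summation proves both regret claims. ∎
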